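# JOINT DENSITIES STABLY DETERMINED BY THE CONDITIONALS USED IN GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kopciuszewski proposed a path condition on the support as a criterion for a joint density to be determined by its conditionals. We prove, for every σ-finite dominating measure, that this condition is necessary and sufficient for a strictly stronger property. Among densities with the given support, almost everywhere convergence of the conditionals forces almost everywhere convergence of the joint densities, up to normalizing constants. The condition is also equivalent to the existence of an ergodic Gibbs sampler on an extended state space. For uniqueness alone it is not necessary. We find the exact factor by which errors in the conditionals can be amplified, and a criterion for convergence in probability. For distributions that are not singular with respect to some product measure, uniqueness and stability coincide.

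## 1. Introduction

A Gibbs sampler sees its target only through the full conditional distributions. One therefore needs to know whether these conditionals determine the joint density. Since they are often approximated or estimated, one also needs to know whether the determination survives a passage to the limit.

Besag [4] proved uniqueness under a positivity assumption, and Hobert, Robert and Goutis [7] studied connectedness conditions for the sampler. Kopciuszewski [10] considered an arbitrary σ-finite dominating measure. His Theorems 1 and 2 state that the joint density is unique if and only if, after the removal of any null set, almost every two points of the support can be joined by changing one coordinate, or one block, at a time. Later Berti, Pratelli and Rigo [2, 3] characterized the triviality of the intersection of the completed conditioning σ-fields, which amounts to uniqueness. For two blocks and a product dominating measure, they showed in [2] that it is equivalent to ergodicity of the sampler. Peters [12] treated the corresponding question for continuous densities by means of paths. The uniqueness criteria in these papers concern exactly equal conditionals.

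The necessity part of the theorem in [10] is false, as an ellipse shows in section 4. Our main result, Theorem 1, identifies what the path condition does characterize. Under the hypothesis of [10] we strengthen uniqueness to stability under almost everywhere convergence, and we prove that for this conclusion the hypothesis is necessary. The same condition decides whether the density has an ergodic Gibbs sampler when auxiliary variables are allowed.

Theorem 2 is a sharp quantitative form of stability, and Theorem 3 treats convergence in probability. These three theorems hold for every σ-finite measure and for blocks that may overlap. As in [10], competing densities have the same support. Theorem 4 shows that the statement of [10] is correct for distributions not singular with respect to some product measure. For a locally finite product dominating measure, it also reduces the test to one explicit null set.

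## 2. Conditionals and Gibbs sampling

Let $\nu$ be a σ-finite Borel measure on $\mathbb R^n$, and let $P$ be a probability measure with Borel density $\pi$ and support $N=\{\pi>0\}$. Unless another measure is named, "almost everywhere" (a.e.) refers to $P$ for points and to $P\otimes P$ for pairs. A Borel set $S\subset N$ with $P(S)=1$ is called *full*. Every full set contains a σ-compact full set.

Fix blocks $I_1,\dots,I_m$, $m\ge2$, whose union is $\{1,\dots,n\}$, and put $T_ix=(x_j)_{j\notin I_i}$. Let $P_i(x,\cdot)$ be a regular conditional distribution of $P$ given $T_i=T_ix$, and write $E_if(x)=\int f(y)P_i(x,dy)$. For almost every $x$, the measure $P_i(x,\cdot)$ is concentrated on $\{y:T_iy=T_ix\}$.

Let $\pi^*$ be another density with support $N$, and put $f=\pi^*/\pi$ on $N$. By Bayes' formula, the $i$-th conditional distribution of $\pi^*$ has density

$$r_i=f/E_if \tag{1}$$

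with respect to $P_i$. If $\nu$ is a product measure, this is the usual quotient $\pi^*(x_{I_i}|T_ix)/\pi(x_{I_i}|T_ix)$. For a sequence of densities $\pi_k$ with support $N$, we write $f_k$ and $r_{k,i}$. We say that the conditionals of $\pi_k$ *converge*, a.e. or in $P$-probability, if $r_{k,i}\to1$ in that sense for each $i$.

DEFINITION 1. The density $\pi$ is *unique* if $r_1=\dots=r_m=1$ a.e. implies $f=1$ a.e. It is *stable* if, whenever the conditionals of $\pi_k$ converge a.e., there are constants $c_k>0$ such that $c_kf_k\to1$ a.e. It is *stable in probability* if the same holds with convergence in probability in both places.

The constants are needed because mass can escape. For the uniform density on $(0,1)^2$, the conditionals of $\pi_k=\frac12+\frac{k^2}2\mathbf 1_{(0,1/k)^2}$ converge at every point, while $\pi_k\to\frac12$. If the $f_k$ are uniformly integrable, then $c_kf_k\to1$ and $\int f_k\,dP=1$ force $c_k\to1$, and the constants can be omitted.

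Stability implies stability in probability: take for $1/c_k$ a median of $f_k$ and pass to a.e. convergent subsequences. Constant sequences show that stability in probability implies uniqueness.

DEFINITION 2. An *extension* of $P$ is a standard Borel probability space $(\Omega,\mu)$ with Borel maps $X,U_1,\dots,U_m$ into standard Borel spaces, such that $X$ has law $P$ and $T_i\circ X$ is a Borel function of $U_i$. One sweep of its *Gibbs sampler* has $m$ stages, and at stage $i$ the state is redrawn from $\mu(\cdot\,|U_i)$. Let $K$ be the kernel of a sweep. The sampler is *ergodic* if $K^s(\xi,\cdot)\to\mu$ in total variation for $\mu$-almost every $\xi$.

At stage $i$ the point $X$ changes only in the block $I_i$. The ordinary Gibbs sampler is the case $\Omega=\mathbb R^n$, $\mu=P$, $U_i=T_i$. Since every stage preserves $\mu$, ergodicity does not depend on the versions of the conditional distributions.

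We use the following convergence theorem [13, Theorem 4]. A φ-irreducible aperiodic chain on a countably generated space, with stationary distribution $\mu$, converges to $\mu$ in total variation from $\mu$-almost every state.

## 3. Four theorems about stability of a joint density

The starting point is the identity behind Besag's argument. The denominator in (1) depends only on $T_ix$, so for $x,y$ in a suitable full set

$$\frac{f(x)}{f(y)}=\frac{r_i(x)}{r_i(y)}\qquad\text{whenever }T_ix=T_iy. \tag{2}$$

Such quotients can be multiplied along a path.

DEFINITION 3. Points $x,y$ are *adjacent* if $T_ix=T_iy$ for some $i$. A *path* of length $L$ is a sequence $(z_0,\dots,z_L)$ in which consecutive points are adjacent. Let $d_S(x,y)$ be the least length of a path from $x$ to $y$ with all its points in $S$, or $\infty$ if there is none. If $d_S(x,y)<\infty$, we say that $x$ and $y$ are *joined in* $S$. The equivalence classes of this relation are the *classes of* $S$.

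For compact $C$ the sets $\{d_C\le s\}$ are compact, being projections of compact sets of paths. For σ-compact $S$ the sets $\{d_S\le s\}$ are therefore σ-compact. For Borel $S$ they are analytic, hence universally measurable. The *path condition* is:

$$\text{for every full set }S,\text{ almost every pair of points is joined in }S. \tag{3}$$

The measures $\nu$ and $P$ have the same null subsets of $N$. So, by Fubini's theorem, (3) is condition (2) of [10] for single coordinates and condition (7) of [10] for consecutive disjoint blocks.

LEMMA 1. *There is a σ-compact full set $S_0$ such that $d_S\le d_{S_0}$ a.e. for every full set $S$.*

Proof. Choose σ-compact full sets along which $\int\arctan d_S\,d(P\otimes P)$ tends to its supremum over all such sets. Let $S_0$ be a σ-compact full subset of their intersection. Shrinking a set cannot decrease distances, so $S_0$ attains the supremum. Given a full set $S$, take a σ-compact full set $S'\subset S\cap S_0$. Then $d_{S'}\ge\max(d_S,d_{S_0})$, and maximality gives $d_{S'}=d_{S_0}$ a.e. ∎

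We call $d=d_{S_0}$ the *essential distance*. It is well defined up to a null set of pairs, and (3) says that $d<\infty$ a.e. Fix nonempty compact sets $C_1\subset C_2\subset\cdots$ with union $S_0$. The next lemma is a measure-theoretic form of Fréchet's embedding by distance functions.

LEMMA 2. *There are finite nonempty families $\mathcal G_j$ of Borel functions $g:\mathbb R^n\to[0,j]$ such that:*

(i) *$|g(x)-g(y)|\le1$ for all $g\in\mathcal G_j$ and all adjacent $x,y\in C_j$;*

(ii) *for almost every pair $(x,y)$ and all sufficiently large $j$,*
$$\max_{g\in\mathcal G_j}|g(x)-g(y)|\ge\min\{j,d(x,y)\}.$$

Proof. Fix $j$ and put $C=C_j$. For a closed dyadic cube $D$ meeting $C$, define
$$g_D(y)=\min\Big\{j,\ \min_{x\in D\cap C}d_C(x,y)\Big\}.$$
The sets $\{g_D\le s\}$ with $s<j$ are compact, so $g_D$ is Borel. It satisfies (i).

Let $x,y\in C$ and $s=\min\{j,d_C(x,y)\}$. The compact set $\{x':d_C(x',y)\le s-1\}$ does not contain $x$, so it misses every sufficiently small cube $D$ containing $x$. For such a cube, $g_D(x)=0$ and $g_D(y)\ge s$.

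Let $\mathcal G_j$ consist of the finitely many $g_D$ for which $D$ has side $2^{-q}$. By dominated convergence, we can choose $q$ so large that
$$\max_{g\in\mathcal G_j}|g(x)-g(y)|\ge\min\{j,d_C(x,y)\}$$
on $C\times C$ outside a set of measure at most $2^{-j}$. Since $d_C\ge d$, the Borel–Cantelli lemma gives (ii). ∎

We also need a consequence of Kellerer's duality theorem [9], proved in [1, Proposition 2.1].

LEMMA 3. *Let $(Y_t,\mu_t)$ be finitely many Polish probability spaces, and let $F\subset\prod_tY_t$ be Borel. Either some probability measure with marginals $\mu_t$ gives $F$ positive mass, or there are $\mu_t$-null sets $A_t$ such that every $y\in F$ satisfies $y_t\in A_t$ for some $t$.*

Statement (d) below is a multicommodity flow with no bound on the congestion. Flows with prescribed capacities on measurable spaces were studied by Lovász [11]. The idea of converting a flow into a chain that remembers its path comes from the lifting construction of Chen, Lovász and Pak [5] for finite chains.

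THEOREM 1. *For every σ-finite measure $\nu$ and every density $\pi$, the following statements are equivalent.*

(a) *The path condition (3) holds.*

(b) *The density $\pi$ is stable.*

(c) *If densities $\pi_k$ satisfy $\pi/3\le\pi_k\le3\pi$ and their conditionals converge a.e., then $\pi_k\to\pi$ a.e.*

(d) *There is a random path, of finite random length, whose endpoints are independent with law $P$ and which lies almost surely in any given full set.*

(e) *Some extension of $P$ has an ergodic Gibbs sampler.*

Proof. (a) ⇒ (b). Suppose that the conditionals of $\pi_k$ converge a.e. Take a full set $S$ on which $r_{k,i}\to1$ for all $i$ and (2) holds for all $k$. Then $f_k(y)/f_k(x)\to1$ for adjacent points of $S$, and hence for points joined in $S$. By (3) and Fubini's theorem, some point $x_0$ is joined in $S$ to almost every $y$. Put $c_k=1/f_k(x_0)$.

(b) ⇒ (c). Here the $f_k$ are uniformly bounded, so $c_k\to1$.

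(c) ⇒ (a). List the members of $\mathcal G_1$, then those of $\mathcal G_2$, and so on, as $g_1,g_2,\dots$. Let $j(k)$ be the index of the family from which $g_k$ is taken, so that $j(k)\to\infty$. Let $\pi_k=f_k\pi$, where $f_k$ is proportional to $\exp(g_k/j(k))$ and $\int f_k\,dP=1$. Then $e^{-1}\le f_k\le e$.

Write $j=j(k)$. By Lemma 2(i), for almost every $x\in C_j$,
$$\Big|\frac1{r_{k,i}(x)}-1\Big|\le\int\big|e^{(g_k(y)-g_k(x))/j}-1\big|\,P_i(x,dy)\le e^{1/j}-1+2P_i(x,\mathbb R^n\setminus C_j).$$
Almost every $x$ lies in $C_j$ for all large $j$. Moreover $P_i(x,\mathbb R^n\setminus C_j)$ decreases to $P_i(x,\mathbb R^n\setminus S_0)$, which vanishes a.e. Thus the conditionals converge a.e., and (c) gives $f_k\to1$ a.e.

On the other hand, Lemma 2(ii) gives
$$\limsup_k|\log f_k(x)-\log f_k(y)|\ge1$$
for almost every pair with $d(x,y)=\infty$. These pairs must therefore form a null set.

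(a) ⇒ (d). Call a finite Borel measure $\Gamma$ on the space of paths *admissible* if it is concentrated on paths in $S$ for each full set $S$, and the joint law of its endpoints has a density $w_\Gamma$ with respect to $P\otimes P$. A countable weighted sum of admissible measures is admissible if its mass is finite. Hence there is an admissible $\Gamma$, possibly zero, for which $W=\{w_\Gamma>0\}$ has the largest possible $P\otimes P$-measure.

For $L\ge1$, consider the Borel set
$$F_L=\{((x,y),z_0,\dots,z_L):\ (x,y)\notin W,\ (z_0,\dots,z_L)\text{ is a path from }x\text{ to }y\}.$$
Give the first factor the measure $P\otimes P$, and each remaining factor the measure $P$. Suppose that a measure with these marginals charges $F_L$. Restrict it to $F_L$ and forget the first factor. The result is a nonzero admissible measure whose pair of endpoints lies outside $W$. Adding it to $\Gamma$ contradicts maximality.

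So the second alternative of Lemma 3 holds. It gives a null set $H_L$ of pairs and null sets $A_{L,0},\dots,A_{L,L}$ of points, which we may take to be Borel. Put $S=N\setminus\bigcup_{L,t}A_{L,t}$. Every pair joined in $S$ belongs to $W\cup\bigcup_LH_L$. By (3), $w_\Gamma>0$ a.e. The measure $\Gamma/w_\Gamma(z_0,z_L)$ is the law of the required random path.

(d) ⇒ (e). We first arrange that the path uses the blocks in cyclic order. Replace each step by $m$ steps. The $i$-th of them makes the original move, where $i$ is the first index for which that move preserves $T_i$, and the others stay put. Then repeat the last point $2m-1$ more times. The new path $\gamma=(z_0,\dots,z_L)$ satisfies

$$L\ge3,\qquad L\equiv-1\ (\mathrm{mod}\ m),\qquad T_iz_{t-1}=T_iz_t\ \text{ if }t\equiv i\ (\mathrm{mod}\ m). \tag{4}$$

Let $\Gamma$ be its law. A uniformly chosen point of this path has a finite Borel density $h$ with respect to $P$. Put
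$$M'(d\gamma)=\frac{\Gamma(d\gamma)}{(L+1)\,(1+\max_th(z_t))},\qquad Q(B)=\int\sum_{t=0}^L\mathbf 1_B(z_t)\,M'(d\gamma).$$
Then $Q(B)\le\int_Bh/(1+h)\,dP\le P(B)$. Let $M''$ be the image of $(P-Q)/(2m)$ under the map sending $x$ to the constant path with $2m$ points. The measure $M=M'+M''$ is concentrated on paths satisfying (4), and $\Gamma\ll M$.

Let $\Omega$ consist of the states $(\gamma,t)$, where $\gamma$ satisfies (4) and $0\le t\le L$. Let $\mu$ be $M$ times counting measure in $t$, and put $X(\gamma,t)=z_t$. By construction, $\mu$ is a probability measure and $X$ has law $P$.

Call $\{(\gamma,t-1),(\gamma,t)\}$ an *$i$-pair* if $1\le t\le L$ and $t\equiv i\pmod m$. Since $m\ge2$, the $i$-pairs are disjoint for each $i$. Let $H$ be the set of *terminal* states $(\gamma,0)$ and $(\gamma,L)$. By (4), they belong to no $m$-pair. Define $U_i$, with values in the disjoint union of $\Omega$ and $\mathbb R^n$, as follows:

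- on an $i$-pair, $U_i$ is the earlier member of the pair;
- on $H$, $U_m=X$;
- in all other cases, $U_i$ is the state itself.

By (4), this is an extension of $P$. At stage $i$, a state in an $i$-pair is replaced by a uniformly chosen member of that pair. At stage $m$, a terminal state with $X=x$ is redrawn from $\kappa(x,\cdot)$, the conditional law of $\mu(\cdot\,|H)$ given $X=x$. In all other cases the state does not move.

Let $\rho\le P$ be the image of $\mu|_H$ under $X$, and put
$$\beta_x(B)=\kappa(x,\{(\gamma,0):z_L\in B\}).$$
The measure $\rho(dx)\beta_x(dy)$ is the law of the endpoints under $M$, so $P\otimes P$ is absolutely continuous with respect to it. Hence $P\ll\rho$, and disintegration gives $P\ll\beta_x$ for $\rho$-almost every $x$. On the exceptional null set, replace $\kappa(x,\cdot)$ by its value at a fixed nonexceptional point. Then $P\ll\beta_x$ for every $x$.

Start a sweep at any state $\xi=(\gamma,t)$. If $t<L$, the chain can wait for the stage that pairs $\xi$ with $(\gamma,t+1)$ and then advance at every stage. By (4), it arrives at $(\gamma,L)$ at stage $m-1$ of some sweep and is redrawn at stage $m$. If $t=L$, it can wait for stage $m$. Each waiting or advancing move has probability at least $1/2$. Thus, for some $s=s(\xi)\ge1$,

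$$K^s(\xi,\cdot)\ge2^{-ms}\kappa(z_L,\cdot). \tag{5}$$

Let $F\subset H$ with $\mu(F)>0$. The set $B=\{y:\kappa(y,F)>0\}$ has $P(B)\ge\rho(B)>0$, so $\beta_x(B)>0$ for all $x$. By (5), from any state the chain reaches, with positive probability, the initial state of a path ending in $B$. By (5) again, from there it reaches $F$ with positive probability. The chain is therefore φ-irreducible with $\varphi=\mu|_H$.

Every nonterminal state satisfies $K(\xi,\{\xi\})\ge2^{-m}$. From $(\gamma,0)$ and $(\gamma,L)$, one sweep leads with positive probability to the nonterminal states $(\gamma,1)$ and $(\gamma,L-1)$, respectively. So the chain is aperiodic, and it is ergodic by the theorem quoted in section 2.

(e) ⇒ (a). Start the sampler from $\mu$, and let $\xi_s$ be its state after $s$ sweeps. After each stage, $X$ has law $P$ and is almost surely adjacent to its previous value. Hence $X(\xi_0)$ and $X(\xi_s)$ are almost surely joined in $S_0$. By ergodicity, their joint law tends to $P\otimes P$ in total variation. Thus $d<\infty$ a.e. ∎

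The essential distance measures the degree of stability exactly. For a sequence of densities with support $N$, put
$$\Delta(x,y)=\limsup_k\Big|\log\frac{\pi_k(x)}{\pi_k(y)}-\log\frac{\pi(x)}{\pi(y)}\Big|.$$
We say that its conditionals have *asymptotic error at most* $\varepsilon$ if there is a full set $S$ such that, for each $i$,
$$\limsup_k|\log r_{k,i}(x)-\log r_{k,i}(y)|\le\varepsilon\qquad\text{whenever }x,y\in S,\ T_ix=T_iy.$$

THEOREM 2. *Let $\varepsilon>0$. If the conditionals have asymptotic error at most $\varepsilon$, then $\Delta\le\varepsilon d$ a.e. For every $\pi$, there is a single such sequence for which $\Delta=\varepsilon d$ a.e.*

Proof. By (2), $\Delta\le\varepsilon$ for adjacent points of some full set $S$. Since $\Delta$ satisfies the triangle inequality, $\Delta\le\varepsilon d_S$, and Lemma 1 gives the upper bound.

For equality, list the functions of Lemma 2 as before and take $f_k$ proportional to $\exp(\varepsilon g_k)$. Two adjacent points of $S_0$ lie in $C_j$ for all large $j$. So Lemma 2(i) and (2) show that the asymptotic error is at most $\varepsilon$. Lemma 2(ii) gives $\Delta\ge\varepsilon d$ a.e. ∎

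The two weaker properties in Definition 1 also have path criteria, in which sets take the place of points. Two sets are *joined in* $S$ if some point of one is joined in $S$ to some point of the other. Part (i) below restates the criterion of [2, Theorem 3.2 and Corollary 3.5] and is included for comparison. Part (ii) is modelled on strong ergodicity, the absence of nontrivial asymptotically invariant sets [14].

THEOREM 3. (i) *The density $\pi$ is unique iff, for every full set $S$, any two Borel subsets of $S$ of positive probability are joined in $S$.*

(ii) *The density $\pi$ is stable in probability iff for every $\delta>0$ there is $\eta>0$ with the following property. If $S\subset N$ is Borel and $P(S)>1-\eta$, then any two Borel subsets of $S$ of probability at least $\delta$ are joined in $S$.*

Proof. We begin with necessity. Suppose that $B,B'\subset S$ have probability at least $\delta$ and are not joined in $S$. After removing null sets, we may assume that $S$ and $B$ are σ-compact. The union $V$ of the classes of $S$ meeting $B$ is then σ-compact, and $\delta\le P(V)\le1-\delta$. Take $f$ proportional to $1+\mathbf 1_V$. It is constant on each class of $S$, so

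$$|1/r_i(x)-1|\le P_i(x,\mathbb R^n\setminus S)\qquad\text{for almost every }x\in S. \tag{6}$$

The right side has mean $1-P(S)$. If $S$ is full, (6) shows that $\pi$ is not unique.

If the condition in (ii) fails, apply this construction with a fixed $\delta$ and sets $S_k$ with $P(S_k)\to1$. By (6), the conditionals converge in probability. But each $c_kf_k$ takes two values in the ratio $2:1$, each with probability at least $\delta$. So $\pi$ is not stable in probability.

For sufficiency in (i), suppose that all $r_i=1$ a.e. By (2), $f$ is constant on each class of some full set $S$. The sets $S\cap\{f>t\}$ and $S\cap\{f\le t\}$ are not joined in $S$, so for each $t$ one of them is null. Thus $f$ is a.e. constant, and the constant is $1$.

For sufficiency in (ii), let the conditionals converge in probability. Choose $c_k$ so that $0$ is a median of $u_k=\log(c_kf_k)$, and put $v_{k,i}=\log(c_kE_if_k)$. Then $v_{k,i}$ depends only on $T_ix$, and $u_k-v_{k,i}\to0$ in probability.

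Suppose that $u_k$ does not tend to $0$ in probability. Passing to a subsequence and changing all signs if necessary, we have $P(u_k>a)\ge2\delta$ for some $a>0$ and $0<\delta\le1/4$. Let $S_{k,t}$ be the set of points of $N$ at which the indicators of $\{u_k>t\}$ and of all the sets $\{v_{k,i}>t\}$ agree. Then
$$\int_0^a(1-P(S_{k,t}))\,dt\le\sum_{i=1}^m\int\min\{a,|u_k-v_{k,i}|\}\,dP\to0.$$
Choose $t_k\in(0,a)$ with $P(S_{k,t_k})\to1$. The indicator of $\{u_k>t_k\}$ is constant along paths in $S_{k,t_k}$. It splits this set into two parts which are not joined in it, and for large $k$ both have probability at least $\delta$. This contradicts the condition. ∎

We turn to product measures. Let $D_q(x)$ be the half-open dyadic cube of side $2^{-q}$ containing $x$. For locally finite $\nu$, let $N^\circ$ be the set of $x\in N$ such that $\nu(D_q(x))>0$ for all $q\ge0$ and
$$\nu(N\cap D_q(x))/\nu(D_q(x))\to1.$$
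By martingale convergence, $N^\circ$ is a full set. Part (i) below is close to the atomicity theorem [2, Theorem 3.10] for distributions dominated by a product of two measures.

THEOREM 4. (i) *Suppose that $P$ is not singular with respect to some product $\lambda=\lambda_1\otimes\dots\otimes\lambda_n$ of σ-finite measures. Then uniqueness, stability in probability and the statements of Theorem 1 are all equivalent.*

(ii) *If $\nu$ is a product of $n$ locally finite measures on $\mathbb R$, then these properties hold iff almost every pair of points is joined in $N^\circ$.*

Proof. (i) It suffices to derive (3) from uniqueness. We may assume that the $\lambda_j$ are probability measures. There is a Borel set $F$ with $\lambda(F)>0$ and $\lambda|_F\ll P$. Martingale convergence gives a dyadic cube $D$ with $\lambda(D\setminus F)<\lambda(D)/(2n+2)$.

Let $Y,Y'$ be independent with the product law $\lambda(\cdot\,|D)$. The $n+1$ points
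$$(Y'_1,\dots,Y'_j,Y_{j+1},\dots,Y_n),\qquad j=0,\dots,n,$$
form a path, and each has law $\lambda(\cdot\,|D)$. Since $\lambda(F\setminus S_0)=0$, they all lie in $F\cap S_0$ with probability greater than $1/2$. Therefore $(P\otimes P)(d<\infty)>0$, and some class of $S_0$ has positive probability. By Theorem 3(i), this class has probability one. Thus $d<\infty$ a.e.

(ii) Necessity follows from (3). Conversely, suppose that almost every pair is joined in $N^\circ$, and let $f=E_if$ a.e. for all $i$. Put $u=f/(1+f)$. There are Borel functions $u_i$ with values in $[0,1]$ such that $u=u_i\circ T_i$ a.e. on $N$. For $x\in N^\circ$, put
$$a_q(x)=\frac1{\nu(D_q(x))}\int_{N\cap D_q(x)}u\,d\nu.$$
By the definition of $N^\circ$, the difference between $a_q(x)$ and the $\nu$-average of $u_i\circ T_i$ over $D_q(x)$ tends to zero. Since $\nu$ is a product, this average depends only on $T_ix$. Hence $a_q(x)-a_q(y)\to0$ for adjacent points of $N^\circ$, and so for points joined in $N^\circ$.

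By martingale convergence, $a_q\to u$ a.e. Thus $u(x)=u(y)$ for almost every pair, and $\pi$ is unique. Part (i) completes the proof. ∎

COROLLARY 1. *A density with respect to Lebesgue measure, with open support $N$, is stable iff every two points of $N$ are joined in $N$. In particular, it is stable if $N$ is open and connected.*

Proof. Here $N^\circ=N$. Any two points of an open cube are joined within it, so the classes of $N$ are open and have positive probability. Apply Theorem 4(ii). ∎

For open connected supports, uniqueness was stated in [10, Corollary 1]; see also [2, Example 3.11].

## 4. Examples

We have obtained the implications
$$\text{ordinary Gibbs sampler ergodic}\ \Rightarrow\ \text{stable}\ \Rightarrow\ \text{stable in probability}\ \Rightarrow\ \text{unique}.$$
Three examples show that none of them can be reversed in general. In each we take $\nu=P$ and $\pi=\mathbf 1_N$.

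EXAMPLE 1. *A unique density that is not stable in probability.* Let $P$ be the law of $(\cos t,\cos(t-1))$, where $t$ is a uniformly distributed angle. Its support $N$ is an ellipse, and $P$ is equivalent to arc length. The blocks are the two coordinates.

The moves within $N$ are $t\mapsto-t$ and $t\mapsto2-t$. Their composition, the map studied by John [8] for the Dirichlet problem for the wave equation, is rotation by two radians. This rotation is ergodic. If $f=E_1f=E_2f$ a.e., then $f$ is a.e. invariant under both moves, so it is constant. Thus $\pi$ is unique.

All classes of $N$ are countable, so (3) fails. This disproves the necessity part of Theorem 1 in [10]. The gap in its proof is that the set $B^*$ in Lemma 2 of that paper need not be a union of classes when all classes are null. An irrational rotation plays a similar role in an example of Ambrosio and Pratelli in optimal transport; see [1, Example 1.2].

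Choose positive integers $q_k$ such that the angles $2q_k$ tend to $0$ on the circle, and put $f_k(t)=1+\frac12\cos(q_kt)$. Then $f_k(-t)=f_k(t)$, and $f_k(2-t)-f_k(t)\to0$ uniformly. So the conditionals converge uniformly. But all the $f_k$ have the same nondegenerate distribution, so $\pi$ is not stable in probability.

EXAMPLE 2. *A density that is stable in probability but not stable.* Let $\lambda$ be Lebesgue measure on the torus $[0,1)^2$. Let $G_0$ be the identity, and put $G_1(a,b)=(a+b,b)$ and $G_2(a,b)=(a,a+b)$ modulo $1$. Gabber and Galil [6] proved that there is $c>0$ such that
$$\sum_{j=1}^2\lambda(F\setminus G_j^{-1}F)\ge c\,\lambda(F)(1-\lambda(F))$$
for every measurable set $F$.

Let $P$ be the law on $\mathbb R^4$ of $(u,G_Ju)$, where $u$ has law $\lambda$ and $J$ is independent and uniform on $\{0,1,2\}$. Let $N$ be the union of the three graphs, and take the blocks $\{1,2\}$ and $\{3,4\}$. The classes of $N$ are countable, so $\pi$ is not stable by Theorem 1.

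Suppose that $P(S)>1-\eta$, and that $B,B'\subset S$ have probability at least $\delta$ and are not joined in $S$. Let $F$ be the projection on the first block of the union of the classes of $S$ meeting $B$. This set is analytic. It contains the projection of $B$ and misses that of $B'$, so $\delta\le\lambda(F)\le1-\delta$.

If $u\in F$ and both $(u,G_ju)$ and $(G_ju,G_ju)$ lie in $S$, then $G_ju\in F$. Each of these two points falls outside $S$ for a set of $u$ of measure at most $3\eta$. The inequality above gives $12\eta\ge c\delta^2$. So the criterion of Theorem 3(ii) holds with any $\eta<c\delta^2/12$.

EXAMPLE 3. *A stable density whose ordinary Gibbs sampler is not ergodic.* Identify sequences of zeros and ones with points of the Cantor set, and let $N\subset\mathbb R^2$ be the square of that set. Let $A$ have independent fair digits. Obtain $B$ by changing each digit of $A$ independently with probability $1/4$, and let $P$ be the law of $(A,B)$.

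Take an independent copy $(A',B')$. Form $V$ by copying each digit from $A$ or from $A'$ according to independent fair coins. Both $(A,V)$ and $(A',V)$ have law $P$. Hence
$$(A,B),\quad(A,V),\quad(A',V),\quad(A',B')$$
is a random path as in Theorem 1(d). So $\pi$ is stable, $d\le3$ a.e., and some extension of $P$ has an ergodic Gibbs sampler.

Now run the ordinary sampler from $(a,b)$, redrawing the first coordinate and then the second. After $s$ sweeps, the digits of the second coordinate differ from those of $b$ independently with probability $(1-4^{-s})/2$. Under $P$ they differ independently with probability $1/2$. By the strong law of large numbers, the law of the chain is singular with respect to $P$ for every $s$ and every starting point. Thus the ordinary sampler cannot replace the extension in Theorem 1(e).
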